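\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bn}{\mathbf n}
\newcommand{\mbm}{\mathbf m}
\newcommand{\bz}{\mathbf z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dft}{def}
\DeclareMathOperator{\area}{area}

\begin{document}
\title[Phasing with a quantized, phase-uncertain mask]{Fourier Phasing of Sparse Objects with a Quantized, Phase-Uncertain Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fannjiang and Liao showed that one oversampled diffraction pattern determines, with high probability, a real object together with a roughly known random mask. Their theorem needs continuously distributed mask phases.

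Here the theorem is extended to independent phases with arbitrary distributions, binary masks included. The failure probability is bounded through the number of parallel lines needed to cover the object's support and its outer rim. For a planar support with no three collinear points, a binary mask succeeds once the number of nonzero pixels exceeds a constant times the logarithm of the image size, and this order is optimal. The same holds for complex objects with two patterns. The main step is a deterministic bound on the number of factors that appear when many nearby coefficients of a polynomial vary at once. It is derived from the logarithmic Bogomolov--Miyaoka--Yau inequality.
\end{abstract}
\maketitle

\section{Introduction}

In diffractive imaging the detector records the modulus of a Fourier transform, and the phase must be inferred. In two or more dimensions a finite array with irreducible $\bz$-transform is determined by these data up to a constant phase, a shift and a conjugate inversion \cite{Hayes}. A particular object need not have an irreducible transform, however, and the shifted and inverted images remain even when it does.

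A random phase mask removes both difficulties. Fannjiang \cite{F} proved this for an exactly known mask. Fannjiang and Liao \cite{FL} showed that rough knowledge of the mask phases is enough, with a failure bound that is small once the number $S$ of nonzero pixels exceeds a multiple of the logarithm of the image size. Fannjiang and Chen \cite{FC} carried the idea over to blind ptychography; see \cite{FS} for a survey.

These results assume continuously distributed phases, whereas an etched plate or a light modulator offers finitely many levels, often two. The assumption is essential to the proofs. The reducible transforms lie in a proper algebraic set, which has probability zero under a continuous law but might contain all the outcomes of a discrete one.

For discrete phases, \cite{FC} refers to the work of Bodin, D\`ebes and Najib \cite{BDN}. Following Stein \cite{Stein} and Lorenzini \cite{Lor}, they show that, apart from special cases, fewer than $(\deg)^2$ values of one coefficient make a polynomial reducible. This calls for a number of levels comparable to the number of pixels of a square image. Irreducibility with random signs is known for fully supported polynomials with coefficients $\pm1$, over $\mathbb Q$ by Bary-Soroker and Kozma \cite{BK} and over $\CC$ by Ono and Swaminathan \cite{OS}. In our terms those results concern a constant object. Discrete masks are also allowed in the theory of convex recovery from coded diffraction patterns \cite{CLS,HL}, but there the masks are exactly known and their number grows with the image.

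In this paper we prove the uniqueness theorems of \cite{FL} for arbitrary laws of the phases, with a probability bound valid for every object of rank at least two. Under a geometric condition on the support alone, two levels suffice down to the same logarithmic sparsity as in \cite{FL}. No condition is placed on the nonzero values of the object.

The new ingredient is a bound of Stein's type in which all the coefficients in a fixed fraction of the Newton polygon vary together. The study of factors through their contact with the toric boundary goes back at least to Weimann \cite{W}. We count the possible factors by adapting the orbibundle method of Miyaoka \cite{M08}.

Section \ref{sec:set} describes the model. The uniqueness theorems are stated in Section \ref{sec:uniq} and proved in Appendices A and B. The irreducibility results are stated in Section \ref{sec:irr} and proved in Appendices C and D. Section \ref{sec:ext} treats other masks, and Section \ref{sec:end} concludes.

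\section{Phasing with a random mask}\label{sec:set}

Let $d\ge2$ and $\cN=\{\bn\in\ZZ^d:0\le n_j\le N_j\}$. An object is an array $f$ vanishing outside $\cN$. Its support is denoted by $A$, its sparsity is $S=|A|$, and its \emph{rank} is the dimension of the convex hull of $A$. The mask is $\mu(\bn)=e^{i\phi(\bn)}$. The masked object $g=\mu f$ has the transform
\[
G(\bz)=\sum_{\bn}g(\bn)\bz^{\bn}.
\]
The \emph{diffraction pattern} consists of the values of $|G|^2$ at the points where each $z_j$ is a $(2N_j+1)$-th root of unity. It is equivalent to the autocorrelation of $g$. Irreducibility always refers to the ring of complex Laurent polynomials, in which monomials are units.

We are given estimates $\phi_0(\bn)$ and an uncertainty $\delta\ge0$. A mask with phases $\tilde\phi$ is \emph{admissible} if
\begin{equation}\label{adm}
\tilde\phi(\bn)-\phi_0(\bn)\in[-\delta\pi,\delta\pi]+2\pi\ZZ\qquad\text{for all }\bn\in\cN .
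\end{equation}
We assume that the true mask is admissible and that the pairs $(\phi(\bn),\phi_0(\bn))$ at different pixels are independent. Within a pixel their joint law is arbitrary. Put
\[
p=\max_{\bn}\sup_\theta\PP\big(\phi(\bn)\in\theta+2\pi\ZZ\big),\qquad
q_\omega=\max_{\bn}\sup_\theta\PP\big(\phi(\bn)\in[\theta-\delta\pi,\theta+\delta\pi]+\omega\ZZ\big)
\]
for $\omega=\pi,2\pi$. Then $p\le q_{2\pi}\le q_\pi$. The numbers $q_\omega$ take the place of the uncertainty-to-diversity ratio of \cite{FL}. A fair $\pm1$ mask with $\delta<1/2$ has $p=q_{2\pi}=1/2$.

Two more numbers describe the support. Let $v$ be a real linear functional that is not constant on $A$. Call its distinct values $h_1<\dots<h_k$ on $A$ its \emph{levels}. Call $h_i$ a \emph{rim level} if $h_i-h_1\le(h_k-h_1)/100$.
\begin{itemize}
\item $R$ is the least number of levels of any such $v$.
\item $r$ is the least number of rim levels of any such $v$ whose minimum is attained at three or more points of $A$. If there is no such $v$, then $r=\infty$ and $p^r=0$.
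\end{itemize}
Always $R\ge2$ and $r\ge1$. For a planar object of rank two, $R$ is the least number of parallel lines covering $A$.

\section{Uniqueness}\label{sec:uniq}

We first recall the bound of \cite[Theorem 1]{FL}. It concerns real objects of rank $\ge2$, phases uniform on $[-\gamma\pi,\gamma\pi)$ and $\delta<\gamma/2$. The failure probability given there is $|\cN|(2\delta/\gamma)^{\lfloor S/2\rfloor}$.

Our bounds are built from
\[
\varepsilon=150\,p^{\,r}+C|\cN|\,p^{\,cR},\qquad
\beta(q)=\frac{4S}{(1-q)^2}\,q^{\lfloor S/2\rfloor-1}+2|\cN|S\,q^{S-2},
\]
where $c,C>0$ are the absolute constants of Theorem \ref{thm:irr} below. Note that $\varepsilon=0$ for continuous phases.

\begin{theorem}\label{thm:real}
Let $f$ be a real object of rank $\ge2$, and suppose $q_\pi<1$. With probability at least $1-\varepsilon-\beta(q_\pi)$, every real object $\tilde f$ and admissible phase mask $\tilde\mu$ that give the same diffraction pattern as $f$ and $\mu$ satisfy
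\begin{equation}\label{concl}
\tilde\mu\tilde f=e^{i\theta}\mu f\qquad\text{for a constant }\theta .
\end{equation}
Relation \eqref{concl} implies that $\tilde f=f$ or $\tilde f=-f$, and that $\tilde\mu/\mu$ is constant on $A$, under the following condition, which always holds if $\delta<1/4$:
\begin{itemize}
\item[(G)] when the errors $\phi(\bn)-\phi_0(\bn)\in[-\delta\pi,\delta\pi]$, $\bn\in A$, are sorted, consecutive ones differ by less than $(1-2\delta)\pi$.
\end{itemize}
If $f$ and $\tilde f$ are required to be nonnegative, it is enough that $q_{2\pi}<1$. In that case \eqref{concl} and $\tilde f=f$ hold with probability at least $1-\varepsilon-\beta(q_{2\pi})$.
\end{theorem}

\begin{corollary}\label{cor}
Let $d=2$, let the objects be nonnegative of rank two, let the mask consist of fair independent signs, and let $\delta<1/2$. With absolute constants $c',C'>0$, uniqueness fails with probability at most
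\begin{itemize}
\item[(a)] $C'|\cN|2^{-c'S}$ if no three points of $A$ are collinear;
\item[(b)] $C'|\cN|2^{-c'w}$ if $A$ is connected by nearest-neighbor steps and has width at least $w$ in every direction.
\end{itemize}
\end{corollary}

Indeed, in (a) we have $R\ge S/2$ and $r=\infty$. In (b) consecutive levels of a unit functional differ by at most one, so $S\ge R\ge w$ and $r\ge w/100$.

\begin{remark}
With no assumption on the rim, a mask with $L$ equally likely values has $\varepsilon\le150/L+C|\cN|L^{-cR}$. Thus, once $R$ exceeds a multiple of $\log|\cN|$, the number of values needed for a given confidence does not depend on the size of the image.
\end{remark}

\begin{remark}
For the uniform ensemble of \cite{FL} and $\delta<\min(\gamma,1/2)$,
\[
q_\pi=\frac{\delta+\min\{\delta,(\gamma-1/2)_+\}}{\gamma}<1 .
\]
So the range $\delta<\gamma/2$ widens to $\delta<\min(\gamma,1/2)$, the range that appears for anchored ptychography in \cite{FC}. If the errors are uniform and $1/4\le\delta<1/2$, then (G) fails with probability at most $S(2-1/(2\delta))^S$. Some such condition is needed. When (G) fails, a suitable $\theta$ allows the sign of $f$ to be reversed at exactly the pixels whose errors lie above the gap.
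\end{remark}

For complex objects we use a second, known mask, as in \cite[Theorem 2]{FL}. Both masks may now be binary, and no irreducibility or non-degeneracy hypothesis is imposed.

\begin{theorem}\label{thm:cx}
Let $f$ be a complex object of rank $\ge2$. Let $\mu^{(2)}$ be an exactly known phase mask with independent pixels, independent of $(\phi,\phi_0)$. Take $p$ and $q_{2\pi}$ to be the larger of their values for the two masks, computed with the same $\delta$, and suppose $q_{2\pi}<1$.

With probability at least $1-2\varepsilon-3\beta(q_{2\pi})$ the following holds. If $\tilde\mu$ is admissible and $\tilde\mu\tilde f$, $\mu^{(2)}\tilde f$ have the same diffraction patterns as $\mu f$, $\mu^{(2)}f$, then $\tilde f=e^{i\theta}f$, and $\tilde\mu=e^{i\theta'}\mu$ on $A$, for constants $\theta,\theta'$.
\end{theorem}

\begin{remark}\label{rem:sharp}
The following examples, for nonnegative objects, limit further improvement.

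(i) \emph{Logarithmic sparsity is necessary.} Take a known fair $\pm1$ mask and a support that fits in a box with half the sides of $\cN$. A greedy choice gives at least $2^{-d}|\cN|/S^2-1$ translates of $A$ in $\cN$ that are disjoint from $A$ and from one another. Each carries the same signs as $A$ with probability $2^{-S}$, independently. For fixed $d$ and $S\le0.99\log_2|\cN|$, uniqueness therefore fails with probability tending to one.

(ii) \emph{$R$ cannot be replaced by $S$.} With the same mask, let $f(\bn)=a^{-n_1}$ on an $L\times L$ square, $L$ even, so that $R=L$ and $S=L^2$. With probability at least $(2L)^{-L/2}$ the signs in every row sum to zero, and then $z_1-a$ divides $G$. Replacing this factor by $az_1-1$ preserves the pattern. If $a\neq1$ is close enough to $1$, it also preserves the signs of the coefficients and gives a second nonnegative solution.

(iii) \emph{The condition $q_{2\pi}<1$ cannot be dropped.} If all phases lie in one arc of length $2\delta\pi$, then $\phi_0$ may be constant, and the twin image is admissible.

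(iv) \emph{The first term of $\beta$ has the right order.} Let $\phi_0=\phi$ be uniform on the circle, $A=\cN$, $S$ even and $\delta\le1/2$. The twin image is admissible exactly when $S/2$ independent uniform phases lie in some arc of length $2\delta\pi$. This has probability $(S/2)\delta^{S/2-1}$. In particular the prefactor in \cite{FL}, which is derived for a fixed global phase, has to be adjusted.
\end{remark}

\section{Irreducibility}\label{sec:irr}

Both theorems rest on the next result. Its case $p=0$ recovers the irreducibility theorem of \cite{F}.

\begin{theorem}\label{thm:irr}
There are absolute constants $c,C>0$ with the following property. Let $A\subset\cN$ have rank $\ge2$. Let $g(\bn)$, $\bn\in A$, be independent nonzero complex random variables, none of which takes any one value with probability greater than $p$. Then
\[
\PP\Big(\sum_{\bn\in A}g(\bn)\bz^\bn\text{ is reducible}\Big)\le150\,p^{\,r}+C|\cN|\,p^{\,cR}.
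\]
\end{theorem}

The proof reduces to two variables, where we need some notation. Let $G$ have a two-dimensional Newton polygon $\Delta$, the convex hull of its exponents. Write
\[
\langle\Delta_1,\Delta_2\rangle=\area(\Delta_1+\Delta_2)-\area\Delta_1-\area\Delta_2,\qquad V=\langle\Delta,\Delta\rangle=2\area\Delta .
\]
An irreducible factor $P$ of $G$, with Newton polygon $\Delta_P$, is \emph{small} if $\langle\Delta_P,\Delta\rangle\le V/2$. Newton polygons add under multiplication and the mixed area is additive. Hence every reducible $G$ has a small factor.

Consider an edge of $\Delta$ with primitive inner normal $v$ and lattice length $\ell_v$. For $B\subset\Delta$ put $h_v(B)=\min_{\bn\in B}v\cdot\bn$, and let $h_v=h_v(\Delta)$. Complete $v$ to a basis $v',v$ of $\ZZ^2$ and introduce coordinates by $\bz^\bn=u^{v'\cdot\bn}t^{v\cdot\bn}$. We regard $G$ as a Laurent polynomial in $u$ over the field of Puiseux series in $t$. Let $\val$ be the order in $t$, and let $U$ be the set of series of order zero. By the Newton--Puiseux theorem, $G$ has $\ell_v$ roots in $U$. Counting with multiplicity, define for $h\ge h_v$
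\[
\Phi_v(h)=\#\{\zeta\in U:\ \partial_uG(\zeta)=0,\ \val G(\zeta)>h\},\qquad
\dft_B(G)=\sum_v\int_{h_v}^{h_v(B)}\Phi_v(h)\,dh .
\]
The \emph{defect} $\dft_B(G)$ measures how singular the curve $G=0$ is at infinity. It vanishes if the polynomial formed by the terms on each edge has no multiple nonzero root.

\begin{proposition}\label{prop}
Let $G_0$ have a two-dimensional Newton polygon $\Delta$. Let $B\subset\Delta\cap\ZZ^2$ be a nonempty set contained in a translate of $\lambda\Delta$, where $\lambda=10^{-5}$, and suppose $\dft_B(G_0)\le V/20$. Consider all the polynomials
\[
G_0+\sum_{\bn\in B}c_\bn\bz^\bn,\qquad c_\bn\in\CC,
\]
with Newton polygon $\Delta$. Together they have fewer than $784V$ small factors, up to units.
\end{proposition}

The bound does not depend on $|B|$. Each factor on the list divides the random polynomial with exponentially small probability, so logarithmically many random coefficients rule out all of them.

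\section{Other masks}\label{sec:ext}

Known nonzero mask amplitudes can be absorbed into the object, as in \cite{FL}. Unknown amplitudes are left open there. With two patterns they cause no difficulty. Theorem \ref{thm:cx} remains true if $\mu=ae^{i\phi}$ with an unknown deterministic $a>0$, and $\tilde\mu$ ranges over all nonvanishing arrays whose phases satisfy \eqref{adm}. The proof in Appendix B covers this case. A prior on the phases alone is also used in \cite{FC}.

The second mask may instead be deterministic, provided the transform of $\mu^{(2)}f$ is irreducible. Outside an event of probability $\varepsilon+2\beta(q_{2\pi})$, the same proof then leaves at most one competitor up to a constant phase. It comes from the twin of $\mu^{(2)}f$ and can occur only if $A$ is centrally symmetric.

\section{Conclusion}\label{sec:end}

Uniqueness with a phase-uncertain mask does not require continuous phases. For planar supports in general position, and more generally whenever $R$ and $r$ are proportional to $S$, a binary mask works at the optimal logarithmic order of sparsity.

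The results concern exact data and provide no algorithm. The constant $c$ given by the proof is very small, of order $10^{-12}$. We have also not been able to remove the term $150p^r$. For a binary mask it makes the bound uninformative when an edge of the convex hull of $A$ carries three or more pixels but has few levels near it. We do not know whether $C|\cN|p^{cR}$ alone is a valid bound.

\appendix

\section{Proof of Theorem \ref{thm:real}}

Let $\sigma$ denote a translation $\bn\mapsto\bn+\mbm$, with sign $\epsilon_\sigma=1$, or a reflection $\bn\mapsto\mbm-\bn$, with sign $\epsilon_\sigma=-1$. Define $g_\sigma(\sigma\bn)$ to be $g(\bn)$ in the first case and $\overline{g(\bn)}$ in the second.

We recall the argument of \cite{Hayes}. Put $G^*(\bz)=\sum\overline{g(\bn)}\bz^{-\bn}$. If $\tilde g$ has the same pattern as $g$, then $\tilde G\tilde G^*=GG^*$. When $G$ is irreducible, unique factorization makes $\tilde G$ a unit times $G$ or $G^*$. Therefore
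\begin{equation}\label{assoc}
\tilde g=e^{i\theta}g_\sigma\qquad\text{for some $\theta$ and some $\sigma$ with }\sigma A\subset\cN .
\end{equation}
The next lemma refines the pairing argument of \cite{FL}.

\begin{lemma}\label{lem:assoc}
Let $q=q_\omega<1$ and let $b_\sigma(\bn)$ be deterministic real numbers. The probability that there exist $\theta$ and $\sigma\ne\mathrm{id}$ with $\sigma A\subset\cN$ and
\[
X_\bn:=\epsilon_\sigma\phi(\bn)-\phi_0(\sigma\bn)+b_\sigma(\bn)\in[\theta-\delta\pi,\theta+\delta\pi]+\omega\ZZ\qquad\text{for all }\bn\in A
\]
is at most $\beta(q)$.
\end{lemma}

\begin{proof}
If finitely many points lie in an arc, the arc can be slid until one of them is its initial point. At the cost of a factor $S$, we may thus take $\theta$ to be determined by one of the variables under consideration, say $X_{\bn_*}$.

Let $\sigma$ be the translation by $\mbm\ne0$. Reveal the pixels $\bn_*$ and $\bn_*+\mbm$, and then the others in decreasing order of $\mbm\cdot\bn$. When one of the remaining $\bn\in A$ is revealed, $\phi_0(\bn+\mbm)$ is already known, so its constraint has conditional probability at most $q$. The translations contribute at most $|\cN|Sq^{S-2}$.

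Let $\sigma$ be a reflection and $j=|A\setminus\sigma A|$. There are $\lfloor(S+j)/2\rfloor$ two-point orbits of $\sigma$ that meet $A$. Choosing one point of $A$ from each gives independent variables $X_\bn$. So $\sigma$ contributes at most $Sq^{\lfloor(S+j)/2\rfloor-1}$, and the reflections with $j=S$ contribute at most $|\cN|Sq^{S-1}$ in all.

For $j<S$, list $A$ lexicographically as $\bn_1,\dots,\bn_S$. The first and last points of $A\cap\sigma A$, say $\bn_{1+k}$ and $\bn_{S-l}$, are exchanged by $\sigma$. Hence $(k,l)$ determines $\sigma$, and $k+l\le j$. These reflections contribute at most
\[
Sq^{\lfloor S/2\rfloor-1}\sum_{k,l\ge0}q^{\lfloor k/2\rfloor+\lfloor l/2\rfloor}=\frac{4S}{(1-q)^2}\,q^{\lfloor S/2\rfloor-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
By Theorem \ref{thm:irr}, outside an event of probability $\varepsilon$ every solution $\tilde g=\tilde\mu\tilde f$ has the form \eqref{assoc}. Then $\tilde\phi(\sigma\bn)=\theta+\epsilon_\sigma\phi(\bn)$ on $A$, modulo $\pi$ for real objects and modulo $2\pi$ for nonnegative ones. By \eqref{adm} and Lemma \ref{lem:assoc} with $b_\sigma=0$, we have $\sigma=\mathrm{id}$ outside a further event of probability $\beta(q_\omega)$. This proves \eqref{concl}. It gives $|\tilde f|=|f|$, which settles the nonnegative case.

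In the real case $q_\pi<1$ forces $\delta<1/2$. Let $\eta(\bn)\in[-\delta\pi,\delta\pi]$ be the error at $\bn\in A$. By \eqref{adm} and \eqref{concl}, $\tilde f(\bn)=(-1)^{k(\bn)}f(\bn)$, where
\[
\eta(\bn)+\theta\in[k(\bn)\pi-\delta\pi,\ k(\bn)\pi+\delta\pi].
\]
These intervals are separated by gaps of length $(1-2\delta)\pi$. Under (G), $k(\bn)$ is therefore constant.
\end{proof}

\section{Proof of Theorem \ref{thm:cx}}

\begin{proof}
Outside an event of probability $2\varepsilon$, both masked objects have irreducible transforms. By \eqref{assoc},
\[
\tilde\mu\tilde f=e^{i\theta_1}(\mu f)_{\sigma_1},\qquad \mu^{(2)}\tilde f=e^{i\theta_2}(\mu^{(2)}f)_{\sigma_2}.
\]
The masks do not vanish, so $\sigma_1A=\sigma_2A$. Given $\sigma_1$, this leaves at most one translation and one reflection for $\sigma_2$.

Condition on $\mu^{(2)}$. Then $\sigma_2$ determines $\tilde f$ up to a constant phase. Up to an additive constant, $\tilde\phi(\sigma_1\bn)$ is thus $\epsilon_{\sigma_1}\phi(\bn)$ plus a deterministic number. Apply Lemma \ref{lem:assoc} once for each kind of $\sigma_2$. It shows that $\sigma_1=\mathrm{id}$ outside an event of probability $2\beta(q_{2\pi})$.

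Suppose that $\sigma_1=\mathrm{id}$ and that $\sigma_2$ is the reflection preserving $A$, if there is one. Writing $\phi^{(2)}$ for the phases of $\mu^{(2)}$, we have on $A$
\[
\tilde\phi(\bn)=\theta_1-\theta_2+\phi^{(2)}(\bn)+\phi^{(2)}(\sigma_2\bn)+\phi(\bn)+\arg f(\bn)+\arg f(\sigma_2\bn).
\]
Now condition on $(\phi,\phi_0)$ instead. The sums $\phi^{(2)}(\bn)+\phi^{(2)}(\sigma_2\bn)$ over the $\lfloor S/2\rfloor$ two-point orbits are independent. Sliding the arc as before, \eqref{adm} has probability at most $Sq_{2\pi}^{\lfloor S/2\rfloor-1}\le\beta(q_{2\pi})$.

In the remaining case $\sigma_1=\sigma_2=\mathrm{id}$. Then $\tilde f=e^{i\theta_2}f$, and $\tilde\mu=e^{i(\theta_1-\theta_2)}\mu$ on $A$.
\end{proof}

\section{Proof of Theorem \ref{thm:irr}}

We use the notation of Section \ref{sec:irr}. The events below are defined by algebraic conditions on the coefficients and are therefore measurable. The function $\Phi_v$ is a nonincreasing step function with rational jumps, so it is enough to consider rational $h$.

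\begin{lemma}\label{lem:disc}
Let $h\ge h_v$.
\begin{itemize}
\item[(a)] $\Phi_v(h)\le\ell_v$, and $\Phi_v(h)$ depends only on the $g(\bn)$ with $v\cdot\bn\le h$. It is unchanged if $\partial_uG$ is replaced by $\partial_u(u^{-j}G)$, $j\in\ZZ$.
\item[(b)] Suppose $\bz^\bn=u^jt^h$ and only $g(\bn)$ varies. Then the zeros of $\partial_u(u^{-j}G)$ in $U$ stay fixed, and each satisfies $\val G>h$ for at most one value of $g(\bn)$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $W=\{u\in U:\val G(u)>h\}$ depends only on the coefficients with $v\cdot\bn\le h$. Factoring $G$ gives
\[
\val G(u)=h_v+\sum_b\val(u-b),\qquad u\in U,
\]
where $b$ runs over the roots in $U$. For such a root $a$, let $\rho_a\ge0$ be the solution of
\[
h_v+\sum_b\min\{\val(a-b),\rho_a\}=h.
\]
If $a$ is a root nearest to $u$, then $\val(u-b)=\min\{\val(a-b),\val(u-a)\}$ for every $b$. It follows that $W$ is the union of the open discs $\{\val(u-a)>\rho_a\}$. They are the maximal open discs in $W$, so their number is determined by $W$.

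Suppose the disc about $a$ contains $m$ roots, and substitute $u=a+t^{\rho_a}x$. Then $t^{-h}u^{-j}G$ becomes a power series in $x$ whose coefficients have order $\ge0$. The first coefficient of order zero is that of $x^m$. In the derivative it is that of $x^{m-1}$. By Weierstrass preparation, the derivative has exactly $m-1$ zeros in the disc. For every $j$, the number of zeros in $W$ is thus $\ell_v$ minus the number of discs. This proves (a).

For (b), note that $g(\bn)$ enters $u^{-j}G$ only through the term $g(\bn)t^h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:irr}]
\emph{Reduction to the plane.} Let $L(\bn)=\sum_jn_j\prod_{i<j}(N_i+1)$. This functional is injective on $\cN$ and on each translate of $\cN$. Since $A$ has rank $\ge2$, some coordinate $n_i$ is not an affine function of $L$ on $A$. Substitute $x^{n_i}y^{L(\bn)}$ for $\bz^\bn$. The exponents of any factor of $G$ lie in a translate of $\cN$, so a factor that is not a monomial does not become one. The new support has rank two, and $R$ and $r$ do not decrease. We may therefore assume that $d=2$ and $V\le2|\cN|^2$, where $|\cN|$ keeps its original value.

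\emph{The defect.} Fix an edge normal $v$, and let $h'<h$ be consecutive levels of $v$. Choose $\bn\in A$ at level $h$ and condition on all other coefficients. Lemma \ref{lem:disc} gives $\EE\,\Phi_v(h)\le p\,\EE\,\Phi_v(h')$. In the same way $\EE\,\Phi_v(h_v)\le p\ell_v$, because $\partial_u(u^{-j}G)$ has at most $\ell_v$ zeros in $U$. If the edge contains only two points of $A$, its polynomial is a binomial and $\Phi_v\equiv0$. So, with $w_v=\max_\Delta v\cdot\bn-h_v$, we have in all cases
\[
\EE\,\Phi_v(h_v+w_v/100)\le\ell_v\,p^r .
\]
Since $-\Delta$ lies in a translate of $2\Delta$,
\[
\sum_v\ell_vw_v=\langle\Delta,\Delta\rangle+\langle\Delta,-\Delta\rangle\le3V.
\]
Put $\Xi=\sum_vw_v\Phi_v(h_v+w_v/100)$. Markov's inequality gives $\PP(\Xi>V/50)\le150p^r$. If $\Xi\le V/50$, then for every nonempty $B\subset A$
\begin{equation}\label{good}
\dft_B(G)\le\frac{3V}{100}+\Xi\le\frac V{20}.
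\end{equation}

\emph{The factors.} By John's theorem, an affine image of $\Delta$ lies between concentric discs of radii $1$ and $2$. Hence $A$ can be partitioned into at most $J=(4/\lambda)^2$ sets $B$, each contained in a translate of $\lambda\Delta$.

Let $P$ be a small factor of $G$. It is not a monomial, so it has a root in $U$ for some edge normal $v$. At that root $\bz^\bn$ has order $v\cdot\bn$. Monomials on distinct levels of $v$ are therefore linearly independent modulo $P$. Since $v$ has at least $R$ levels, some part $B$ has the following property:
\begin{equation}\label{rank}
\text{the monomials $\bz^\bn$, $\bn\in B$, span a space of dimension at least $R/J$ modulo $P$.}
\end{equation}

Fix a part $B$ and condition on the coefficients outside it. By Lemma \ref{lem:disc}(a) they determine $\dft_B(G)$. If the defect is at most $V/20$, Proposition \ref{prop} gives a fixed list of fewer than $784V$ candidates for $P$. Take a candidate satisfying \eqref{rank}, choose at least $R/J$ monomials of $B$ that are independent modulo $P$, and condition on all other coefficients. At most one choice of the remaining coefficients makes $G$ divisible by $P$. That choice has probability at most $p^{R/J}$.

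Summing over $B$ and $P$ and using \eqref{good}, we obtain
\[
\PP(G\text{ is reducible})\le150p^r+\min\{1,\ 1568J|\cN|^2p^{R/J}\}.
\]
Since $\min\{1,x\}\le\sqrt x$, the theorem holds with $c=1/(2J)$ and $C=(1568J)^{1/2}$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

We use the following form of the logarithmic Bogomolov--Miyaoka--Yau inequality. It is due to Miyaoka \cite{M84}; see also Langer \cite{La}.

\begin{proposition}\label{bmy}
Let $Z$ be a smooth complex projective surface and $\Gamma$ a simple normal crossing divisor on it. Let $\cE\subset\Omega^1_Z(\log\Gamma)$ be a locally free subsheaf of rank two with $c_1(\cE)$ pseudo-effective. Then $c_1(\cE)^2\le3c_2(\cE)$.
\end{proposition}

The next lemma is a variant, for reducible curves in a torus, of the inequality of \cite{M08}.

\begin{lemma}\label{lem:curves}
Let $X$ be a smooth projective surface containing $(\CC^*)^2$ as the complement of a simple normal crossing divisor $\Gamma$, and put $E=K_X+\Gamma$. Let $D=\sum_aD_a$ be a sum of distinct irreducible curves not contained in $\Gamma$. Then $D_a\cdot(D_a+E)\ge0$, and for every integer $\nu\ge1$
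\[
\frac1\nu\sum_a\big(2E\cdot D_a-3D_a\cdot(D_a+E)\big)\le-E^2+\frac{D^2+2E\cdot D}{\nu^2}.
\]
\end{lemma}

\begin{proof}
By the boundary of a blow-up of $X$ we mean the reduced preimage of $\Gamma$. Blow up any point where the strict transform of $D$ is singular, is tangent to the boundary, or passes through a node of the boundary. Repeating this, we reach $\tau:X'\to X$ on which the strict transform $D'$ is smooth and has normal crossings with the boundary $\Gamma'$.

Consider one blow-up, at a point where the curve has multiplicity $j$. The self-intersection of the curve drops by $j^2$. The number $D\cdot(D+K+\Gamma)$ drops by $j^2$ at a node of the boundary and by $j(j-1)$ elsewhere. The first drop is at most twice the second, except at a tangency with $j=1$. Such a tangency is followed by a blow-up at a node with $j=1$, and for the pair the drops are $2$ and $1$.

Put $\chi=D'\cdot(D'+K_{X'}+\Gamma')=\sum_a\chi_a$. Here $\chi_a$ is $2\,\mathrm{genus}(D_a')-2$ plus the number of boundary points of $D'_a$. There are at least two such points, because some monomial is a nonconstant function on $D'_a$ with all its zeros and poles on the boundary. Hence
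\begin{equation}\label{res}
0\le\chi_a\le D_a\cdot(D_a+E),\qquad D'^2\ge D^2-2D\cdot(D+E)=-D^2-2E\cdot D .
\end{equation}

Let $\cF=\tau^*\Omega^1_X(\log\Gamma)\subset\Omega^1_{X'}(\log\Gamma')$. Its class $c_1=\tau^*E$ is effective, since $dx/x\wedge dy/y$ is a section of the determinant. Its $c_2$ is the Euler characteristic of the torus, which is zero. Restricting forms to $D'$ maps $\cF$ onto a line bundle $\cQ\subset\Omega^1_{D'}(\Gamma'\cap D')$, so $\deg\cQ\le\chi$.

Near a point of $D'=\{w=0\}$, choose a basis $\alpha_1,\alpha_2$ of $\cF$ such that $\alpha_1$ restricts to zero on $D'$. Since $D'+\Gamma'$ has normal crossings, $\alpha_1$ is a multiple of $dw$ plus $w$ times a logarithmic form. Thus $\alpha_1/w$ is a section of $\Omega^1_{X'}(\log(\Gamma'+D'))$.

Adjoin to the function field the $\nu$-th roots of local equations of $D'$ on a finite open cover, and resolve singularities. This gives a generically finite map $\psi:Z\to X'$ from a smooth projective surface, with $\psi^*D'=\nu T$ for an effective divisor $T$. We may arrange that $\Gamma_Z=\psi^{-1}(\Gamma'\cup D')$ has simple normal crossings. Define
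\[
\cE=\ker\big(\psi^*\cF\to(\psi^*\cQ)|_T\big)\otimes\mathcal O_Z(T).
\]
If $\xi$ is a local equation of $T$, then $\cE$ has the local basis $\psi^*\alpha_1/\xi$, $\psi^*\alpha_2$. Logarithmic forms pull back to logarithmic forms and $\xi$ divides $\psi^*w$. Therefore $\cE\subset\Omega^1_Z(\log\Gamma_Z)$. The defining exact sequence and the projection formula give
\[
c_1(\cE)=\psi^*\Big(\tau^*E+\frac{D'}\nu\Big),\qquad c_2(\cE)=\deg(\psi^*\cQ)|_T=\frac{\deg\psi}{\nu}\deg\cQ .
\]
The class $c_1(\cE)$ is effective. Proposition \ref{bmy}, divided by $\deg\psi$, yields
\[
E^2+\frac2\nu\,E\cdot D+\frac{D'^2}{\nu^2}\le\frac{3\chi}\nu .
\]
The lemma now follows from \eqref{res}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
\emph{Step 1: the surface.} Let $Y$ be a smooth projective toric surface whose fan refines the normal fans of $\Delta$ and of the convex hull of $B$. These two polygons define nef classes $H$ and $H_B$. Intersection numbers of such classes are mixed areas \cite{Fu}; in particular $H^2=V$.

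Consider the linear system in $|H|$ spanned by $G_0$ and the $\bz^\bn$, $\bn\in B$. The curve $G_0=0$ contains no boundary component and no torus-fixed point, while the monomials vanish only on the boundary. The base points are therefore finite in number. They lie in the one-dimensional orbits attached to the edges of $\Delta$ that miss $B$.

Blow up base points until none remain, and call the result $X$. Let $e_i$ be the total transforms of the exceptional curves, and $m_i\ge1$ the multiplicities of the system at the centers. Then $M=H-\sum m_ie_i$ has no base points, so $M^2\ge0$ and
\begin{equation}\label{m1}
\sum m_i^2\le V .
\end{equation}
On $Y$, the sum of the canonical class and the boundary is zero. Hence the class $E$ of Lemma \ref{lem:curves} is the sum of those $e_i$ whose centers are smooth points of the boundary. By \eqref{m1}, $-E^2\le V$.

\emph{Step 2: most multiplicities equal one.} Let $G_1=G_0+\sum_Bc_\bn\bz^\bn$ with generic $c_\bn$. Its strict transforms have multiplicity $m_i$ at the centers. Let $v$ belong to an edge missing $B$. By Lemma \ref{lem:disc}(a), the functions $\Phi_v$ of $G_1$ and $G_0$ agree for $h<h_v(B)$. By Lemma \ref{lem:disc}(b), for almost every $(c_\bn)$ that of $G_1$ vanishes for $h\ge h_v(B)$.

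Near the orbit of this edge, $(u,t)$ are coordinates on $Y$, and the curve has the equation $F=t^{-h_v}G_1$. At a point of $F=t=0$, the intersection multiplicity of $F$ and $\partial_uF$ is at least $\sum m(m-1)$, summed over the multiplicities of the curve at that point and at the points infinitely near it. This is the classical adjoint property of polar curves \cite{CA}. Computed on the Puiseux roots of $\partial_uF$, these intersection multiplicities add up to
\[
\sum_{\zeta\in U,\ \partial_uG_1(\zeta)=0}\big(\val G_1(\zeta)-h_v\big)=\int_{h_v}^{h_v(B)}\Phi_v(h)\,dh .
\]
So $\sum m_i(m_i-1)\le\dft_B(G_0)\le V/20$, and consequently
\begin{equation}\label{m2}
\sum_{m_i\ge2}m_i^2\le V/10 .
\end{equation}

\emph{Step 3: one factor.} Let $P_a$ be a small factor of a polynomial $G$ in the family. Let $\bar D_a\subset Y$ be the closure of its zero set in the torus, and let $D_a=\bar D_a-\sum k_ie_i$ be the strict transform. Write $\bar D_a\cdot H=y_aV$, so that $0<y_a\le1/2$. By the Hodge index theorem, $\bar D_a^2\le y_a^2V$. Put
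\[
s_a=\sum k_i^2,\qquad \kappa_a'=\sum_{m_i=1}k_i,\qquad\kappa_a''=\sum_{m_i\ge2}k_im_i .
\]
The sections $G$ and $\bz^\bn$, $\bn\in B$, generate $M$, and $G$ vanishes on $D_a$. On the normalization of $D_a$, both $M$ and $H_B$ are thus generated by the monomials of $B$. By monotonicity of mixed areas, $0\le D_a\cdot M=\bar D_a\cdot H_B\le\lambda y_aV$. In other words,
\begin{equation}\label{kap}
(1-\lambda)y_aV\le\kappa_a'+\kappa_a''\le y_aV .
\end{equation}
Using $k_i^2\ge k_i$, the bound $\kappa_a'\le V/2$, \eqref{m2} and the Cauchy--Schwarz inequality, we find
\[
s_a\ge\kappa_a'+\frac{10(\kappa_a'')^2}{V}\ge\frac{2(\kappa_a')^2+10(\kappa_a'')^2}{V}\ge\frac{5(\kappa_a'+\kappa_a'')^2}{3V}\ge\frac53(1-\lambda)^2y_a^2V .
\]
Hence $3\bar D_a^2\le\frac{13}7s_a$. Also $E\cdot D_a\le\sum k_i\le s_a$. Therefore
\begin{equation}\label{gain}
2E\cdot D_a-3D_a\cdot(D_a+E)=3s_a-3\bar D_a^2-E\cdot D_a\ge s_a/7 .
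\end{equation}
By \eqref{kap}, some $k_i$ is positive and $E\cdot D_a\le V/2$. Together with $D_a\cdot(D_a+E)\ge0$, this gives
\begin{equation}\label{size}
1\le s_a\le\bar D_a^2+E\cdot D_a\le V .
\end{equation}

\emph{Step 4: many factors.} Suppose there are at least $784V$ small factors, distinct up to units. By \eqref{size} we can select some of them so that $\Sigma=V^{-1}\sum_as_a$ lies in $[784,785)$. Let $D,y,\kappa',\kappa''$ be the sums of $D_a,y_a,\kappa_a',\kappa_a''$ over the selection. Write $D=\bar D-\sum K_ie_i$, so that $D^2\le y^2V-\sum K_i^2$. We claim that
\begin{equation}\label{D2}
D^2\le18\lambda\Sigma^2V .
\end{equation}
If $\kappa''\ge\kappa'$, then \eqref{m2} and \eqref{kap} give
\[
\sum K_i^2\ge10(\kappa'')^2/V\ge\tfrac52(1-\lambda)^2y^2V\ge y^2V,
\]
so $D^2\le0$. If $\kappa''<\kappa'$, then $(1-\lambda)yV\le2\kappa'\le2\Sigma V$, so $y\le3\Sigma$. By \eqref{m1} and \eqref{kap}, $\sum K_i^2\ge(1-\lambda)^2y^2V$. Thus $D^2\le2\lambda y^2V$, and \eqref{D2} follows.

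Apply Lemma \ref{lem:curves} with $\nu=28$. By \eqref{gain}, \eqref{D2}, $-E^2\le V$ and $E\cdot D\le\Sigma V$, the number $x=\Sigma/28$ satisfies
\[
\frac x7\le1+18\lambda x^2+\frac x{14}.
\]
But $28\le x<29$, so $x/14\ge2$ while $18\lambda x^2<1$. This contradiction proves the proposition.
\end{proof}

\end{document}
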